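# The Price of Ordering M-Best-Diverse Labelings of Potts Energies

Claude

*Autonomous unpublished manuscript*

## Abstract

For a submodular energy, $M$ best diverse labelings can be chosen ordered: $y^1\le\dots\le y^M$. Kirillov et al. proved this and proposed imposing the same order on Potts energies, which need not be submodular. We determine the worst-case cost of this restriction for Potts energies with $k$ labels and nonnegative potentials. We use Hamming diversity, written as a penalty on pairs of labelings that agree at a node. If $M<k$, ordering can multiply the optimum by exactly $M$. If $M\ge k$, the factor drops to
$$\Theta\big((\log k)^{3/2}/\sqrt{\log\log k}\big).$$
If the order of the labels may be chosen, the two factors become exactly $(M+2)/3$ and $\Theta(1)$. The lower bounds apply to every method that returns ordered labelings, whatever its running time.

## 1 Introduction

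Many applications of graphical models need several low-energy labelings that differ from one another. They can be computed one at a time [1] or by minimizing a joint objective [9]. Kirillov et al. [10] showed that for submodular energies and Hamming diversity the joint objective has an ordered minimizer, and that enforcing the order makes the problem submodular.

To go beyond submodularity, [10] enforces the order on Potts energies as well. The experimental results are good, but no bound on the loss is given. This loss limits how far the approach can be improved, since no solver can recover a solution that the constraint has excluded. We call the worst-case ratio of the ordered to the unrestricted optimum *the price of ordering*.

**Our contributions.** All results concern Potts energies with $k$ labels and nonnegative potentials. Prices refer to the nonnegative form (2) of the Hamming objective.

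- For a prescribed label order, the price is exactly $M$ when $M<k$, and $\Theta((\log k)^{3/2}/\sqrt{\log\log k})$ when $M\ge k$. One additional labeling thus reduces it from $k-1$ to a polylogarithm.
- For the best label order, the price is exactly $(M+2)/3$ when $M<k$, and at most a constant when $M\ge k$. A uniformly random order attains these bounds in expectation.
- For a prescribed order we also determine the trade-off between energy and diversity. Let $m=\min(M,k)$ and let the similarity (3) of the labelings grow by a factor $\beta$, between 12 and a small power of $m$. The energy must then grow by $\Theta((\log m)^{3/2}/\sqrt{\log\beta})$ in the worst case.

**Related work.** Ordering has since been used for binary submodular energies [11], and for diverse minimum cuts, stable matchings and other lattice problems [5, 7]. In those settings it loses nothing. We know of no earlier bound on its cost for Potts energies.

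Technically, the closest work is on *list labeling*, where $n$ keys are kept sorted in an array with few moves per update. Bender et al. [3] proved that $\Theta(\log^{3/2}n)$ moves are optimal for history-independent algorithms with a small constant fraction of spare slots. History-dependent algorithms do better [4]. Our upper bound borrows two ideas from this literature: a random central pivot [2], and density errors that accumulate as a random walk [3].

The bounds of [3] do not transfer directly. A list must store every key. An ordered tuple may repeat labels and omit most of them, and its diversity is constrained only on average. Our lower bound allows for this by an entropy argument. We also use shared sampling [6, 12] and consistent hashing [8].

**Organization of the paper.** Section 2 gives the definitions. Section 3 states the results and the lemmas behind them. Section 4 discusses the methods of [10], and Section 5 concludes. All proofs are in the supplementary material below.

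## 2 Preliminaries

**Potts energies.** Let $(\mathcal V,\mathcal F)$ be a graph and $[k]=\{1,\dots,k\}$ the set of labels. A *Potts energy* is
$$E(y)=\sum_{v\in\mathcal V}\theta_v(y_v)+\sum_{uv\in\mathcal F}w_{uv}[\![y_u\ne y_v]\!],\qquad \theta_v\ge0,\quad w_{uv}\ge0. \tag{1}$$

**Joint objective.** Write $\{y\}=(y^1,\dots,y^M)$ and $\mathrm{En}(\{y\})=\sum_iE(y^i)$. The *histogram* $n_v\in\mathbb Z^k$ counts the labels in $(y^1_v,\dots,y^M_v)$. A tuple with histogram $n$ has $\mathrm{col}(n)=\sum_l\binom{n_l}2$ *collisions*, that is, pairs of equal entries. For $\lambda>0$ put
$$J(\{y\})=\mathrm{En}(\{y\})+\lambda\sum_v\mathrm{col}(n_v). \tag{2}$$
This is the objective of [10] with Hamming diversity, plus the constant $\lambda|\mathcal V|\binom M2$. Ratios depend on this constant. Our choice makes the diversity term nonnegative, and zero when all labelings disagree everywhere. We also use the *similarity*
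$$\mathrm{Sim}(\{y\})=\sum_v\|n_v\|_2^2=M|\mathcal V|+2\sum_v\mathrm{col}(n_v). \tag{3}$$
The number of positions in which two tuples differ is denoted by $\mathrm{dist}$.

**Price of ordering.** A tuple $\{y\}$ is *ordered* if $y^1_v\le\dots\le y^M_v$ for all $v$. Let $\rho(M,k)$ be the least number such that
$$\min_{\{y\}\text{ ordered}}J(\{y\})\le\rho(M,k)\min_{\{y\}}J(\{y\})$$
for all Potts energies and all $\lambda>0$. Define $\rho^*(M,k)$ in the same way, except that the total order on $[k]$ may be chosen for each instance. All nodes use the same order.

**Shared sampling [6, 12].** Fix a sequence of independent uniform points in a sufficiently long interval. For a subset $A$ of length $|A|>0$, let $\mathrm{pick}(A)$ be the first point that lies in $A$. It is uniform on $A$, and
$$\Pr[\mathrm{pick}(A)\ne\mathrm{pick}(B)]=|A\triangle B|/|A\cup B|. \tag{4}$$
A distribution $\pi$ on a finite set of positive integers can be represented by $\bigcup_t[t-1,t-1+\pi(t))$. This samples all such distributions at once. Two samples differ with probability at most twice the total variation distance.

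## 3 The Price of Ordering for Potts Energies

**Main results.** We begin with a prescribed label order.

**Theorem 1.** *If $M<k$, then $\rho(M,k)=M$. If $M\ge k$, then, as $k\to\infty$ and with constants independent of $M$,*
$$\rho(M,k)=\Theta\!\left(\frac{(\log k)^{3/2}}{\sqrt{\log\log k}}\right).$$

Choosing the order saves less than a factor of three in the first regime. In the second it removes the dependence on $k$.

**Theorem 2.** *If $M<k$, then $\rho^*(M,k)=(M+2)/3$. If $M\ge k$, then $\rho^*(M,k)\le256$. Both upper bounds hold in expectation for a uniformly random label order.*

The next result treats energy and diversity separately, so it does not depend on the constant added in (2).

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let the label order be prescribed, $m=\min(M,k)$, $12\le\beta\le m^c$, and $\Lambda=(\ln m)^{3/2}/\sqrt{\ln\beta}$.*

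*(a) For every Potts energy and every $\{y\}$, some ordered $\{\hat y\}$ satisfies*
$$\mathrm{Sim}(\{\hat y\})\le\beta\,\mathrm{Sim}(\{y\}),\qquad \mathrm{En}(\{\hat y\})\le C\Lambda\,\mathrm{En}(\{y\}).$$

*(b) There are a Potts energy and a tuple $\{y\}$ with $\mathrm{En}(\{y\})>0$ such that every ordered $\{\hat y\}$ with $\mathrm{Sim}(\{\hat y\})\le\beta\,\mathrm{Sim}(\{y\})$ has $\mathrm{En}(\{\hat y\})\ge c\Lambda\,\mathrm{En}(\{y\})$.*

**Ordering schemes.** The proof in [10] sorts the labels at each node. For Potts terms this is expensive, because changing one entry can shift all the others. We replace sorting by a more stable rule that may alter the histogram.

Call two histograms *adjacent* if one arises from the other by changing one entry of the tuple. An *ordering scheme of quality $Q$* is a random map $Y$ from histograms with total $M$ to ordered $M$-tuples such that:

1. label $l$ occurs in $Y(n)$ at most $Qn_l$ times in expectation;
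2. $\mathbb E\,\mathrm{col}(Y(n))\le Q\,\mathrm{col}(n)$;
3. $\mathbb E\,\mathrm{dist}(Y(n),Y(n'))\le Q$ for adjacent $n,n'$.

**Lemma 1.** *Applying one draw of such a scheme at all nodes turns any $\{y\}$ into an ordered $\{\hat y\}$ with $\mathbb EJ(\{\hat y\})\le QJ(\{y\})$. This also holds if the label order is drawn together with $Y$.*

The main building block is the following.

**Lemma 2.** *Let $m=\min(M,k)\ge2$, $h=\lceil\log_{3/2}m\rceil$ and $0<\varepsilon\le1/2$. Put $\alpha=10h/\varepsilon$ and $\gamma=e^{\varepsilon^2h}$. There are jointly distributed random ordered $T$-tuples $Y_T(a)$, for all $T\ge1$ and nonzero $a\in\{0,\dots,M\}^k$, such that:*

*(a) label $l$ occurs $Ta_l/\|a\|_1$ times in expectation;*

*(b) $\mathbb E\,\mathrm{col}(Y_T(a))\le\gamma T^2\|a\|_2^2/\|a\|_1^2$ if $a$ has at most $m$ nonzero entries;*

*(c) $\mathbb E\,\mathrm{dist}(Y_T(a),Y_T(b))\le\alpha T\|a-b\|_1/\max(\|a\|_1,\|b\|_1)$.*

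**Hard instances.** Take a complete ternary tree of even height $H$. Its set $Z$ of $N=3^H$ leaves is ordered from left to right. The children of a tree vertex $u$ are $u1,u2,u3$.

For $x\in\mathbb R^Z$, let $W_x(u)$ be the sum of $e^{x_z}$ over the leaves $z$ below $u$. Put $p_x(z)=e^{x_z}/W_x(\mathrm{root})$. The $N$ *tree coordinates* of $x$ are
$$\ln W_x(\mathrm{root}),\qquad\text{and}\qquad \ln\frac{W_x(u1)}{W_x(u2)},\quad\ln\frac{W_x(u3)}{W_x(u2)}\quad\text{for internal }u.$$
Let $\Omega$ consist of the points whose tree coordinates all lie in $[-1/4,1/4]$. On $\Omega$, every child has between $1/4$ and $1/2$ of its parent's weight.

Given $\delta>0$, put $\eta=\delta/N$. The node set $\mathcal V$ is the intersection of $\Omega$ with a translate of the lattice $\eta\mathbb Z^Z$. The edges $\mathcal F$ join nodes $x$ and $x+\eta e_z$, where $e_z$ is a unit vector.

**Lemma 3.** *Let $500\cdot2^{-H/2}\le\delta\le10^{-3}$. For some translate, $\mathcal V$ is nonempty and the following holds. Let $g_x:[0,1)\to Z$, for $x\in\mathcal V$, be nondecreasing, and put $q_x(z)=|g_x^{-1}(z)|$. If*
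$$\frac1{|\mathcal V|}\sum_x\mathrm{KL}(q_x\|p_x)\le10^{-8}\delta^2H,$$
*then*
$$\sum_{xx'\in\mathcal F}|\{\tau:g_x(\tau)\ne g_{x'}(\tau)\}|\ge\frac{H|\mathcal V|}{100N}.$$

Here $\mathrm{KL}(q\|p)=\sum_zq(z)\ln(q(z)/p(z))$. Without monotonicity, shared sampling achieves total disagreement $O(\delta|\mathcal V|/N)$. Monotonicity therefore costs a factor $\Omega(H/\delta)$, and $\delta$ can be of order $H^{-1/2}$ when the divergence is bounded.

## 4 Consequences for existing methods

Both methods proposed in [10] for Potts energies, `Joint-DivMBest-ordered` and `Joint-DivMBest-learned`, return ordered tuples. When their output is scored by (2) with the original energy, our lower bounds apply regardless of the solver or the learned potentials.

The category level segmentation experiments in [10] use $k=21$ and $M\le16$. They lie in the first regime, where the worst-case factor is $M$, or $(M+2)/3$ after reordering the labels.

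Our bounds concern the objective and not segmentation accuracy. The upper bounds describe the best ordered tuple, which a local search need not find. The constants in the asymptotic lower bounds are not optimized, and those bounds are informative only for very large label sets.

## 5 Conclusions

For nonnegative Potts energies and the objective (2), we have determined the price of ordering exactly for $M<k$ and up to constants for $M\ge k$. In the first regime, no label order avoids a worst-case loss linear in $M$. In the second, a prescribed order costs $\Theta((\log k)^{3/2}/\sqrt{\log\log k})$, and a random order costs a constant.

# Supplementary Materials

### Proof of Lemma 1

Properties 1 and 2 bound the unary and collision terms. If the tuples at $u$ and $v$ differ in $d$ positions, their histograms are joined by at most $d$ adjacent steps. Property 3 and the triangle inequality then bound the Potts terms. ∎

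### Proof of Lemma 2

Let $A\subseteq[0,k)$ be a finite union of intervals of positive total length. Let $\mu_A$ be the uniform distribution on $A$ and $F_A$ its distribution function. We define random nondecreasing functions $g^j_A:[0,1)\to A$ by recursion on $j$, using the same randomness for all $A$.

The function $g^0_A$ is the constant $\mathrm{pick}(A)$. For $j\ge1$, proceed as follows with fresh randomness.

- Choose the pivot $\xi=\mathrm{pick}(\mathrm{mid}A)$, where $\mathrm{mid}A=\{x\in A:1/3\le F_A(x)\le2/3\}$. Split $A$ at $\xi$ into a left part $A_0$ and a right part $A_1$. Put $\sigma=F_A(\xi)$.
- Round $\sigma$ to the nearest point $r$ of a uniformly shifted grid with spacing $\varepsilon$. Then $r-\sigma$ is uniform on $[-\varepsilon/2,\varepsilon/2]$, so $0<r<1$.
- Place a rescaled copy of $g^{j-1}_{A_0}$ on $[0,r)$ and one of $g^{j-1}_{A_1}$ on $[r,1)$. Use two independent copies of the family $g^{j-1}$.

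Fix a measurable set $S$. Write $\nu=|(g_A^j)^{-1}(S)|$ and $\mu=\mu_A(S)$. We claim that
$$\mathbb E\nu=\mu,\qquad \mathbb E\nu^2\le e^{\varepsilon^2j}\big(\mu^2+(2/3)^j\mu\big), \tag{5}$$
and that for $B\subseteq A$ and $d=|A\setminus B|/|A|$,
$$\mathbb E|\{g^j_A\ne g^j_B\}|\le(1+9j/\varepsilon)\,d. \tag{6}$$
For $j=0$ these follow from the uniformity of $\mathrm{pick}$ and from (4).

*Induction step for (5).* Condition on the pivot. With the corresponding quantities for the two parts,
$$\nu=r\nu_0+(1-r)\nu_1,\qquad \mu=\sigma\mu_0+(1-\sigma)\mu_1.$$
Independence and $\mathbb Er=\sigma$ give the first claim. Since $\mathrm{Var}\,r=\varepsilon^2/12$ and $1/3\le\sigma\le2/3$,
$$\mathbb Er^2\le e^{\varepsilon^2}\sigma^2,\qquad \mathbb E(1-r)^2\le e^{\varepsilon^2}(1-\sigma)^2,\qquad \mathbb E\,r(1-r)\le\sigma(1-\sigma).$$
Expanding the square gives
$$\mathbb E\nu^2\le e^{\varepsilon^2j}\Big(\mu^2+(2/3)^{j-1}\big(\sigma^2\mu_0+(1-\sigma)^2\mu_1\big)\Big),$$
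which implies the second claim.

*Induction step for (6).* The total variation distance between $\mu_A$ and $\mu_B$ is $d$, so $|F_A-F_B|\le d$. A point of $\mathrm{mid}A\,\triangle\,\mathrm{mid}B$ either lies in $A\setminus B$ or has its $F_A$-value within $d$ of $1/3$ or $2/3$. This set therefore has length at most $5d|A|$, and by (4) the pivots differ with probability at most $15d$.

If the pivots agree, the values of $r$ differ with probability at most $d/\varepsilon$. If these agree too, the expected disagreement is at most
$$\big(1+9(j-1)/\varepsilon\big)\big(rd_0+(1-r)d_1\big),\qquad d_i=|A_i\setminus B|/|A_i|.$$
Define this nonnegative expression on all outcomes, using the pivot and the value of $r$ that belong to $A$. Its second factor has expectation $d$. Since $15+1/\varepsilon\le9/\varepsilon$, we obtain (6).

*Passing to tuples.* Put $A(a)=\bigcup_l[l-1,l-1+a_l/M)$. For one further uniform $U\in[0,1)$, let the $i$-th entry of $Y_T(a)$ be
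$$1+\big\lfloor g^h_{A(a)}\big((i-1+U)/T\big)\big\rfloor.$$
The preimage of $[l-1,l)$ is an interval, of length $\nu_l$ say. Given $g^h$, the count $X$ of label $l$ equals $\lfloor T\nu_l\rfloor$ or $\lceil T\nu_l\rceil$ and has mean $T\nu_l$. Hence its conditional moments satisfy $\mathbb E\,X(X-1)\le(T\nu_l)^2$. Now (5) gives (a), and also
$$\mathbb E\,\mathrm{col}(Y_T(a))\le\frac{\gamma T^2}{2}\left(\frac{\|a\|_2^2}{\|a\|_1^2}+\frac1m\right).$$
If $a$ has at most $m$ nonzero entries, then $1/m\le\|a\|_2^2/\|a\|_1^2$, which gives (b). For (c), compare both $A(a)$ and $A(b)$ with their union by (6). ∎

### Proof of Lemma 3

For a tree vertex $u$, write $q_x(u)$ for the $q_x$-mass of the leaves below $u$.

The *sweep* of an internal vertex $u$ from $x$ is a path of $N$ rounds. Each round adds $\eta$ to the entries $x_z$ for the leaves $z$ below the middle child $u2$, one at a time from left to right. At the endpoint $x^u$, all these entries have grown by $\delta$. Call $u$ *safe at $x$* if the sweep stays in $\Omega$.

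**Step 1: most vertices are safe.** Let $B_x(z)$ be the number of internal ancestors of $z$ that are unsafe at $x$. Put
$$\Phi(x)=\ln\sum_zp_x(z)e^{B_x(z)/2}\in[0,H/2].$$

The map $(a,b,c)\mapsto(a-b,\ \ln(e^a+e^b+e^c),\ c-b)$ is a composition of shears, so it is a volume-preserving bijection. Apply it from the leaves upward. This shows that the tree coordinates of a uniform $x\in\Omega$ are independent and uniform on $[-1/4,1/4]$.

Along the sweep of $u$, the tree coordinates change as follows.

- Those of vertices in the subtree rooted at $u2$ change by at most $\eta$.
- Those of the vertex $i\ge0$ levels above $u$ change by at most $2^{-i}(e^\delta-1)\le2\delta2^{-i}$. Indeed, $u2$ carries at most a fraction $2^{-i}$ of the weight of the one affected child.
- The coordinate $\ln W_x(\mathrm{root})$ changes by at most $\delta$.
- All others are unchanged.

Call $x$ *regular* if all tree coordinates are at least $\eta$ away from $\pm1/4$, and $\ln W_x(\mathrm{root})$ is at least $\delta$ away. A uniform $x\in\Omega$ is irregular with probability at most $4\eta N+4\delta=8\delta$.

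For an internal vertex $v$, let $R_v$ count the integers $i\ge0$ for which one of its two coordinates is less than $2\delta2^{-i}$ away from $\pm1/4$. For regular $x$, the list above shows that $B_x(z)\le\sum_vR_v$, where the sum runs over the internal ancestors of $z$. Also $\Pr[R_v>i]\le16\delta2^{-i}$, so
$$\mathbb Ee^{R_v/2}\le1+16\delta(\sqrt e-1)\sum_{i\ge0}(\sqrt e/2)^i\le1+60\delta.$$

The number $p_x(z)$ is a product of one child's share at each ancestor. The shares at $v$ depend only on the two coordinates of $v$, and they sum to one. Independence gives
$$\mathbb E\sum_zp_x(z)e^{\sum_vR_v/2}\le(1+60\delta)^H.$$
By Jensen's inequality, $\mathbb E\Phi\le8\delta\cdot H/2+60\delta H=64\delta H$.

Every translate of the lattice meets $\Omega$. To see this, take the point with all tree coordinates zero and round its entries up to the lattice, which changes each tree coordinate by at most $\eta$. Averaging $\sum_{x\in\mathcal V}(\Phi(x)-64\delta H)$ over the translates, we find one with $\sum_x\Phi(x)\le64\delta H|\mathcal V|$. Fix this translate.

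Let $\bar K$ be the average of $\mathrm{KL}(q_x\|p_x)$. Let $\mathcal P$ be the set of pairs $(x,u)$ with $x\in\mathcal V$, $u$ of depth less than $H/2$, and $u$ safe at $x$. The masses $q_x(u)$ sum to one on each level. The entropy inequality $\mathbb E_qf\le\mathrm{KL}(q\|p)+\ln\mathbb E_pe^f$, applied with $f=B_x/2$, therefore yields
$$\sum_{(x,u)\in\mathcal P}q_x(u)\ge|\mathcal V|\,(H/2-2\bar K-128\delta H). \tag{7}$$

**Step 2: $q_x$ is close to $p_x$ inside most subtrees.** Fix $x$. Let $P_u$ and $Q_u$ be the distribution functions of $p_x$ and $q_x$ conditioned on the leaves below $u$. Put $\kappa_x(u)=\max|P_u-Q_u|$, with $\kappa_x(u)=0$ if $q_x(u)=0$.

For internal $u$ with $q_x(u)>0$, let $p_i$ and $q_i$ be the conditional masses of its children. Let $d_u$ be the total variation distance between these two triples. For a leaf $z$ below $ui$,
$$Q_u(z)-P_u(z)=\sum_{j<i}(q_j-p_j)+(q_i-p_i)\omega+\min(p_i,q_i)\big(Q_{ui}(z)-P_{ui}(z)\big).$$
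Here $\omega=Q_{ui}(z)$ if $q_i\ge p_i$, and $\omega=P_{ui}(z)$ otherwise. The last term is zero if $q_i=0$.

The first two terms form a convex combination of two partial sums of the $q_j-p_j$. Together they are at most $d_u$ in absolute value. Using $\min(p_i,q_i)^2\le q_i/2$ and $(a+b)^2\le3a^2+\frac32b^2$, we get
$$\kappa_x(u)^2\le3d_u^2+\tfrac34\sum_iq_i\,\kappa_x(ui)^2.$$
Multiply by $q_x(u)$ and sum over $u$, noting that $\kappa_x$ vanishes at the leaves. Pinsker's inequality and the chain rule for KL give
$$\sum_uq_x(u)\kappa_x(u)^2\le12\sum_uq_x(u)d_u^2\le6\,\mathrm{KL}(q_x\|p_x). \tag{8}$$

**Step 3: a sweep displaces the outer children.** For $(x,u)\in\mathcal P$, put $x'=x^u\in\mathcal V$ and
$$S(x,u)=\{\tau:\ g_x(\tau)\text{ is below }u1\text{ or }u3,\ \ g_{x'}(\tau)\ne g_x(\tau)\}.$$
We claim that
$$q_x(u)\le20|S(x,u)|+(500/\delta)^2\big(q_x(u)\kappa_x(u)^2+2q_{x'}(u)\kappa_{x'}(u)^2\big). \tag{9}$$
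Suppose this fails. Then $|S(x,u)|<q_x(u)/20$ and $\kappa_x(u)<\delta/500$.

The points that $g_x$ maps below $u$ form an interval of length $q_x(u)$. Let $t(\tau)\in[0,1]$ be the relative position of $\tau$ in this interval. Each leaf has conditional $p_x$-mass at most $2^{-H/2}\le\delta/500$. Hence
$$|t(\tau)-P_u(g_x(\tau))|\le\delta/250. \tag{10}$$

Choose $\tau_1,\tau_2,\tau_3\notin S(x,u)$ with relative positions in $(0,\frac1{20})$, $(\frac3{20},\frac4{20})$ and $(\frac{19}{20},1)$, respectively. Put $z_i=g_x(\tau_i)$. Both outer children have conditional $q_x$-mass at least $1/4-\kappa_x(u)>1/5$. So $z_1,z_2$ are below $u1$ and $z_3$ is below $u3$.

It follows that $g_{x'}(\tau_i)=z_i$ for all three points. Consequently $q_{x'}(u)\ge\tau_3-\tau_1\ge0.9\,q_x(u)$. The failure of (9) then gives $\kappa_{x'}(u)<\delta/500$, so (10) also holds at $x'$.

Write $\tau_2=(1-r)\tau_1+r\tau_3$, where $1/10\le r\le1$. The same affine relation holds for the relative positions at both $x$ and $x'$. Put
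$$X=P_u(z_2)-(1-r)P_u(z_1)-rP_u(z_3),$$
and let $X'$ be the same expression at $x'$. By (10), $|X|,|X'|\le\delta/125$.

The sweep adds weight $bW_x(u)$ below $u2$, where $b=(e^\delta-1)W_x(u2)/W_x(u)\in[\delta/4,1]$. All of it lies between $z_2$ and $z_3$. Thus $(1+b)X'=X-rb$, and
$$\delta/40\le rb\le|X|+2|X'|\le3\delta/125.$$
This is a contradiction, which proves (9).

**Step 4: the costs of different levels add up.** Charge each $\tau\in S(x,u)$ to the first edge $(\tilde x,\tilde x+\eta e_z)$ of the sweep on which the value at $\tau$ changes. The leaf $z$ is below $u2$, while $g_{\tilde x}(\tau)=g_x(\tau)$ is below $u1$ or $u3$.

Hence $u$ is the lowest common ancestor of $z$ and $g_{\tilde x}(\tau)$, so the edge and $\tau$ determine $u$. Together with the number of the round, they also determine $x$. Each pair of an edge and a point $\tau$ is therefore charged at most $N$ times. Writing $D$ for the total disagreement in the lemma,
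$$\sum_{(x,u)\in\mathcal P}|S(x,u)|\le ND.$$

Now sum (9) over $\mathcal P$. For fixed $u$ the map $x\mapsto x^u$ is injective, so (7) and (8) give
$$|\mathcal V|(H/2-2\bar K-128\delta H)\le20ND+18(500/\delta)^2\bar K|\mathcal V|.$$
With $\delta\le10^{-3}$ and $\bar K\le10^{-8}\delta^2H$, this implies $20ND\ge0.3H|\mathcal V|$. ∎

### Proof of Theorem 3

**(a)** Replace the tuple at each node $v$ by $Y_M(n_v)$. The $\ell_1$ distance between two histograms is at most twice the distance between the tuples. Lemma 2 therefore gives
$$\mathbb E\,\mathrm{En}(\{\hat y\})\le2\alpha\,\mathrm{En}(\{y\}),$$
$$\mathbb E\,\mathrm{Sim}(\{\hat y\})\le M|\mathcal V|+2\gamma\,\mathrm{Sim}(\{y\})\le3\gamma\,\mathrm{Sim}(\{y\}).$$
By Markov's inequality, some outcome is within twice both bounds. Take $\varepsilon=\min\{1/2,\sqrt{\ln(\beta/6)/h}\}$. Then $6\gamma\le\beta$ and $\alpha=O(\Lambda)$.

**(b)** Let $H$ be the largest even integer with $64^H\le m$. Put
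$$\delta=10^4\sqrt{\ln(15\beta)/H},\qquad K=\lceil N/\eta\rceil=\lceil9^H/\delta\rceil.$$
For sufficiently small $c$, the condition $12\le\beta\le m^c$ ensures that $H$ and $\delta$ satisfy the hypothesis of Lemma 3. Moreover $2KN\le2\sqrt H\,27^H\le m$.

Take the graph of Lemma 3 with unit Potts weights. Divide the first $2KN$ labels into $N$ consecutive blocks of size $2K$, one for each leaf, in order. At node $x$, allow the first
$$a_z(x)=\lceil Ke^{x_z}\rceil\le2K$$
labels of block $z$. Allowed labels have unary cost zero. All others have a cost so large that using one already exceeds the lower bound proved below.

Since $e^{x_z}\ge e^{-1/4}4^{-H}\ge1/K$, we have $a_z(x)\le2Ke^{x_z}\le3Kp_x(z)$. The number of allowed labels at $x$ is at least $KW_x(\mathrm{root})\ge Ke^{-1/4}$.

*An unrestricted tuple.* For each of the $M$ labelings, draw an independent random permutation of the labels. Give every node its first allowed label in that permutation. In one labeling, the expected number of cut edges of the form $(x,x+\eta e_z)$, for fixed $x$, is at most
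$$\sum_z\frac{Ke^{x_z}(e^\eta-1)+1}{KW_x(\mathrm{root})}\le4\eta.$$
Since $M\ge K$, we also have $\mathbb E\|n_x\|_2^2\le M+e^{1/4}M^2/K\le2.5M^2/K$. Hence some tuple satisfies
$$\mathrm{En}(\{y\})\le8\eta M|\mathcal V|,\qquad \mathrm{Sim}(\{y\})\le5M^2|\mathcal V|/K.$$

*Ordered tuples.* Let $\{\hat y\}$ be ordered, use only allowed labels, and have similarity at most $\beta\,\mathrm{Sim}(\{y\})$. Let $g_x(\tau)$ be the block containing $\hat y_x^{\lfloor M\tau\rfloor+1}$. This function is nondecreasing. By the Cauchy–Schwarz and Jensen inequalities, the histogram $\hat n_x$ satisfies
$$\|\hat n_x\|_2^2\ge\sum_z\frac{(Mq_x(z))^2}{a_z(x)}\ge\frac{M^2}{3K}\sum_z\frac{q_x(z)^2}{p_x(z)}\ge\frac{M^2}{3K}e^{\mathrm{KL}(q_x\|p_x)}.$$
Averaging over $x$ and using Jensen's inequality again gives $\bar K\le\ln(15\beta)=10^{-8}\delta^2H$. Lemma 3 now yields
$$\mathrm{En}(\{\hat y\})\ge\frac{MH|\mathcal V|}{100N}\ge\frac{H}{800\delta}\,\mathrm{En}(\{y\}),$$
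and $H/\delta=\Omega(\Lambda)$.

Finally, $\mathrm{En}(\{y\})>0$. Otherwise sorting $\{y\}$ at each node would give an ordered tuple with zero energy and the same similarity, contrary to the last display. ∎

### Proof of Theorem 1

**The case $M<k$.** Sorting preserves the unary and collision terms. Equal tuples remain equal, and unequal tuples end up at distance at most $M$. Thus $\rho\le M$.

For the lower bound, take two nodes joined by an edge of weight one. Allow labels $1,\dots,M$ at one node and $2,\dots,M+1$ at the other, at cost zero. Let every other label cost $M$, and let $\lambda=M$. The tuples $(1,2,\dots,M)$ and $(M+1,2,\dots,M)$ cost one. An ordered solution either pays for a label or a collision, or disagrees in all $M$ positions. Thus $\rho\ge M$.

**Lower bound for $M\ge k$.** For large $k$, apply Theorem 3(b) with $\beta=(\ln k)^2$. Set $\lambda=\mathrm{En}(\{y\})/\mathrm{Sim}(\{y\})$, so that $J(\{y\})\le2\,\mathrm{En}(\{y\})$.

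An ordered tuple with similarity at most $\beta\,\mathrm{Sim}(\{y\})$ costs at least $c\Lambda\,\mathrm{En}(\{y\})$. By (3) and $M|\mathcal V|\le\mathrm{Sim}(\{y\})$, any other tuple costs at least $\frac{\beta-1}2\mathrm{En}(\{y\})$. Hence $\rho=\Omega(\Lambda)$, as required.

**Upper bound for $M\ge2k$.** In Lemma 2 take $\varepsilon=\min\{1/2,\sqrt{(\ln h)/h}\}$. Then
$$\gamma\le h,\qquad\alpha=O\big((\log k)^{3/2}/\sqrt{\log\log k}\big).$$
Every histogram has $\|n\|_2^2\ge M^2/k\ge2M$, so $\|n\|_2^2\le4\,\mathrm{col}(n)$. Thus $Y_M$ is a scheme of quality $\max(2\alpha,4\gamma)$, and Lemma 1 applies.

**Upper bound for $k\le M<2k$.** Here $\mathrm{col}(n)$ can be much smaller than $M$. We keep the same $\varepsilon$ but apply Lemma 2 only near missing labels, using a stopping rule of Calderón–Zygmund type.

Give position $i\in[M]$ the *home* label $\lceil ik/M\rceil$. Every label is home to one or two positions, and the tuple of home labels has $M-k$ collisions. Call $l$ a *hole* if $n_l=0$. If there are $d$ holes, then
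$$\mathrm{col}(n)\ge\sum_{l:\,n_l>0}(n_l-1)=M-k+d. \tag{11}$$

Halve $[k]$ recursively, as evenly as possible, into a binary tree of intervals. Each child has at least a third of its parent's size. Draw $\vartheta$ uniformly from $[1/12,1/6]$, independently of the tuples $Y_T(a)$. Call an interval $I$ of the tree *heavy* if it contains at least $\vartheta|I|$ holes.

The scheme is as follows.

- If $[k]$ is heavy, output $Y_M(n)$.
- Otherwise, for each maximal heavy interval $I$, fill the $T\le2|I|$ positions at home in $I$ with $Y_T(a)$, where $a$ is the indicator vector of the non-holes in $I$. Give all other positions their home labels.

In the second case, each maximal heavy $I$ has fewer than $3\vartheta|I|\le|I|/2$ holes, because its parent is not heavy. These intervals cover all holes, and their total size is at most $12d$. The output is ordered.

*Property 1.* If $[k]$ is heavy, this is Lemma 2(a). Otherwise holes never occur, and each other label occurs at most four times in expectation.

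*Property 2.* If $[k]$ is heavy, then $\mathrm{col}(n)\ge k/12\ge M/24$. The expected number of collisions is then at most $\gamma\|n\|_2^2\le26\gamma\,\mathrm{col}(n)$. Otherwise, by Lemma 2(b) and (11), it is at most
$$M-k+\sum_I8\gamma|I|\le M-k+96\gamma d\le96\gamma\,\mathrm{col}(n).$$

*Property 3.* Let $n,n'$ be adjacent. Their numbers of holes differ by at most one. So $[k]$ is heavy for exactly one of them with probability at most $12/k$, which contributes at most $24$. If it is heavy for both, the expected distance is at most $2\alpha$.

If it is heavy for neither, the outputs depend only on the supports. The same rule applies to the union of the two supports, which arises from either one by filling at most one hole.

Consider filling a hole $l$, and let $I$ be the maximal heavy interval that contains it beforehand. The output changes only at positions at home in $I$. If $I$ remains heavy, it remains maximal, and Lemma 2(c) bounds the expected change by $4\alpha$. Otherwise at most $2|I|$ positions change. A given interval containing $l$ ceases to be heavy with probability at most $12/|I|$, and there are $O(\log k)$ such intervals. The expected change is therefore $O(\alpha+\log k)$.

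The scheme has quality $O(\alpha+\gamma+\log k)=O(\alpha)$, and Lemma 1 applies. ∎

### Proof of Theorem 2

**The case $M<k$.** Sort with respect to a uniformly random label order. Suppose one entry changes from $a$ to $b$. The sorted tuple changes in at most $1+t$ positions, where $t$ counts the other entries strictly between $a$ and $b$. Since $\mathbb Et\le(M-1)/3$, this scheme has quality $(M+2)/3$.

For the lower bound, take one disjoint edge of weight one for each pair $\{a,b\}\subseteq[M+1]$. Its endpoints allow $[M+1]\setminus\{a\}$ and $[M+1]\setminus\{b\}$ at cost zero. Make all other labels and all collisions sufficiently expensive.

Without ordering, each edge costs one. Under any label order, it costs the difference between the ranks of $a$ and $b$ within $[M+1]$. The ratio is $\binom{M+2}3/\binom{M+1}2=(M+2)/3$.

**The case $M\ge k$.** Order the labels uniformly at random, and give position $i$ the home rank $\lceil ik/M\rceil$. For nonempty $S\subseteq[k]$, define the ordered tuple $G(S)$ as in consistent hashing [8]. Each position receives the first label of $S$ at or after its home rank, or the last label of $S$ if there is none.

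Put $s=|S|$ and $d=k-s$. By symmetry, every label of $S$ occurs $M/s$ times in expectation. Adding a label to $S$ changes only the positions that receive it, and their expected number is $M/(s+1)$.

Two given labels outside $S$ fall into the same gap of $S$ with probability $2/(s+2)$. So the expected sum of the squared gap sizes is at most $d+2d^2/s$. Suppose label $l\in S$ serves $1+f_l$ ranks. Then $f_l$ is the size of one gap, or of two gaps for the last label. Hence
$$\sum_lf_l=d,\qquad \mathbb E\sum_lf_l^2\le2d+4d^2/s. \tag{12}$$
Each rank is home to at most $2M/k$ positions. Therefore
$$\mathbb E\,\mathrm{col}(G(S))\le\frac{2M^2}{k^2}\Big(s+4d+\frac{4d^2}s\Big)\le\frac{8M^2}s. \tag{13}$$

For a histogram $n$ and $t\ge1$, put $S_t=\{l:n_l\ge t\}$ and $C_t=|S_1|+\dots+|S_t|$, with $C_0=0$. Define the probability distribution
$$\pi_n(t)=\frac4M\Big(\min(C_t,M/4)-\min(C_{t-1},M/4)\Big)\le\frac{4|S_t|}M.$$
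Draw $t$ from $\pi_n$ by shared sampling, independently of the label order, and output $G(S_t)$.

*Property 1.* Each level $t\le n_l$ contributes at most four expected occurrences of $l$.

*Property 2.* Let $t^*$ be the last level with positive probability. Since $C_{t^*-1}<M/4$, the labels with $n_l\ge t^*$ account for at least $3M/4$ entries. Thus $\|n\|_2^2\ge3Mt^*/4$. By (13), the expected number of collisions is at most
$$32Mt^*\le\tfrac{128}3\big(2\,\mathrm{col}(n)+M\big).$$
If $\mathrm{col}(n)\ge M/4$, this is at most $256\,\mathrm{col}(n)$.

Otherwise $s=|S_1|\ge M-\mathrm{col}(n)>3M/4$. Then $t=1$ always, $M<2k$, and $d<s$. The labels with $f_l=0$ cause at most $M-k$ collisions in total. Each other label causes at most $\binom{2f_l+2}2\le6f_l^2$. By (11) and (12), the expectation is at most $M-k+36d\le36\,\mathrm{col}(n)$.

*Property 3.* Adjacent histograms satisfy $n+e_b=n'+e_a$ for some labels $a,b$. The construction also applies to this intermediate vector, with $M$ unchanged.

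Adding $e_b$ enlarges only the set $S_t$ with $t=n_b+1$, by one label. It raises $\pi(t)$ by at most $4/M$ and raises no other probability. The sampled level therefore changes with probability at most $8/M$, which contributes at most $8$ to the expected distance. If the level is unchanged, the contribution is at most
$$\frac{4|S_t|}M\cdot\frac M{|S_t|+1}\le4.$$
The two steps together give expected distance at most $24$.

The scheme has quality $256$, and Lemma 1 completes the proof. ∎
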